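\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\nomi}{\mathbf{i}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\HL}{\mathcal{H}(@,\dn)}
\newcommand{\KH}{\mathbf{K}_{\mathcal{H}(@,\dn)}}
\newcommand{\LINK}{\mathsf{LINK}}
\newcommand{\pat}{\mathrm{pat}}
\newcommand{\F}{\mathbb{F}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\emptyset}{\varnothing}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\title{Linked Sentences: Correspondence and Completeness beyond the Inductive Class in Hybrid Logic with Binder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
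Zhao proved that the Sahlqvist inequalities of the hybrid language $\HL$ have computable first-order correspondents. We extend this theorem to a decidable class of \emph{linked} sentences, which properly contains the Sahlqvist and the inductive ones, and we show that every set of linked sentences axiomatizes a strongly complete logic. The class is optimal in the following sense. A \emph{variant} of a sentence is obtained by repeating modalities, naming states, inserting pure guards and changing pure subformulas. All variants of a linked sentence are linked. Every other sentence has a variant that has no first-order correspondent, even over finite frames, and axiomatizes a Kripke-incomplete logic.
\end{abstract}

\section{Introduction}

\paragraph{Hybrid Logic} The language $\HL$ adds three devices to modal logic: nominals, which name states; the operators $@$, which move evaluation to a named state; and the binder $\dn$, which names the current state. On models it is as expressive as the bounded fragment of first-order logic \cite{ABM}. Validity on frames quantifies over valuations, so it is in general a second-order condition.

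\paragraph{Correspondence Theory} Sahlqvist \cite{Sa} and van Benthem \cite{vB} found a syntactic shape under which this quantification can be removed by substituting minimal valuations. Goranko and Vakarelov \cite{GV06} extended the method to inductive formulas, and Vakarelov \cite{Va} combined it with Boolean changes of variables. The set of all modal formulas with a first-order correspondent is undecidable \cite{Ch}. One may still ask how far a criterion can go if, like inductiveness, it ignores pure subformulas and the lengths of strings of modalities. We answer this question for $\HL$.

\paragraph{Correspondence Theory for Hybrid Logic} Our starting point is the theorem of Zhao \cite{Z21} that the algorithm $\mathsf{ALBA}^{\downarrow}$ computes a correspondent for each Sahlqvist inequality of $\HL$. For the language without the binder, Conradie and Robinson \cite{CR} treated inductive formulas, and Zhao \cite{Z22b} treated the larger class of extended inductive formulas. Completeness is more delicate. Without the binder, a Sahlqvist axiom and a pure axiom can together give an incomplete logic \cite{tCMV}. With the binder, completeness is proved in \cite{Z22a} for the skeletal Sahlqvist formulas, a subclass of the class of \cite{Z21}.

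\paragraph{Our contribution} We replace order-types and dependence orders by a condition on binary operations on the truth assignments at a single state. Sentences that satisfy it are called \emph{linked} (Definition \ref{Def:linked}). \emph{Variants} are introduced in Definition \ref{Def:variant}. A typical step in forming one is to replace $\Box\psi$ by $\Box\dn x.\Box\dn y.(\theta\to\psi)$, where $\theta$ is pure. Every sentence is a variant of itself.

\begin{theorem}\label{Thm:main}
For a sentence $\phi$ of $\HL$ the following are equivalent.
\begin{enumerate}
\item $\phi$ is linked.
\item Every variant of $\phi$ is valid on the same frames as some finite set of its own pure substitution instances.
\item Every variant of $\phi$ has a first-order correspondent.
\item Every variant of $\phi$ has a first-order correspondent over finite frames.
\item For every variant $\psi$ of $\phi$, the logic $\KH+\psi$ is strongly complete for the frames of $\psi$.
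\item For every variant $\psi$ of $\phi$, the set of sentences valid on all frames of $\psi$ is recursively enumerable.
\end{enumerate}
These conditions are decidable in exponential space. When they hold, the instances in 2 and the correspondents in 3 are computable.
\end{theorem}

All Sahlqvist and all inductive sentences, with binders allowed, are linked, and every extended inductive formula is logically equivalent to a linked sentence (Theorem \ref{Thm:success}). There is a linked sentence in two variables that is not logically equivalent to any inductive sentence in these variables, even after an invertible Boolean change of variables (Proposition \ref{Prop:strict}). Completeness holds for arbitrary sets of linked axioms, and so for the whole class of \cite{Z21} (Corollary \ref{Cor:complete}). Finally, the linked sentences form the largest class that is closed under variants and has a correspondence theorem (Corollary \ref{Cor:largest}).

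\paragraph{Constraint satisfaction} Our methods come from the theory of first-order definable constraint satisfaction problems. Links, and their use in bounding the diameter of obstructions, are due to Larose, Loten and Tardif \cite{LLT}. The use of lists and of structures of large girth goes back to Feder and Vardi \cite{FV}. The reduction in Section \ref{Sec:optimal} adapts one of Larose and Tesson \cite{LT}. Bienvenu et al.\ \cite{BCLW} applied this theory, with several templates and with constants, to query rewriting in description logic. The theory concerns finite signatures and finite instances. Here, alternating modalities produce infinitely many constraint relations, some of infinite arity, and solutions have to be defined by bounded formulas on arbitrary frames. Obtaining correspondents from substitution instances is van Benthem's method \cite{vB}, and obtaining completeness from pure equivalents follows \cite{GV01,Z22a}.

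\paragraph{Structure of the paper} Sections \ref{Sec:prelim} and \ref{Sec:patterns} fix the language and restate refutability as a colouring problem. Section \ref{Sec:linked} introduces linked sentences, and Section \ref{Sec:alg} the algorithm $\LINK$. Its soundness, success and optimality are proved in Sections \ref{Sec:sound}, \ref{Sec:success} and \ref{Sec:optimal}. Section \ref{Sec:concl} discusses the limits of the result.

\section{Preliminaries on hybrid logic with binder}\label{Sec:prelim}

\subsection{Language and Syntax}

A \emph{term} $\tau$ is a nominal or a state variable. The formulas of $\HL$ are
$$\phi::=p\mid\tau\mid\bot\mid\top\mid\neg\phi\mid\phi\land\phi\mid\phi\lor\phi\mid\phi\to\phi\mid\Box\phi\mid\Diamond\phi\mid @_\tau\phi\mid\dn x.\phi .$$
A formula is \emph{pure} if no propositional variable $p$ occurs in it, and a \emph{sentence} if no state variable is free in it. We read an inequality $\phi\leq\psi$ of \cite{Z21} as $\phi\to\psi$. Replacing free state variables by new nominals affects neither frame validity nor Sahlqvist shape, so it is enough to consider sentences. Bound variables are renamed apart whenever necessary.

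\subsection{Semantics}

A model on a frame $\F=(W,R)$ assigns a subset of $W$ to each propositional variable and a state to each nominal. An assignment gives a state to each state variable. A term is true exactly at the state it denotes, and $@_\tau\phi$ is true if $\phi$ is true at that state. The formula $\dn x.\phi$ is true at $w$ if $\phi$ is true at $w$ when $x$ is assigned $w$. The other clauses are those of modal logic.

A sentence is \emph{valid} on $\F$, written $\F\Vdash\phi$, if it is true at all states of all models on $\F$. A \emph{first-order correspondent} of $\phi$ is a first-order sentence in $R$ and $=$ that is true in exactly these frames. Two sentences are \emph{logically equivalent} if they are true at the same states of every model.

We write $\KH+\Sigma$ for the basic Hilbert system of \cite{tC} (see also \cite[Section 2.3]{Z22a}) with the additional axioms $\Sigma$. It is sound for the frames of $\Sigma$ and closed under substitution of sentences for propositional variables. For finite $\Sigma$ its theorems are recursively enumerable. It is \emph{strongly complete} for a class of frames if every consistent set of sentences is true at some state of a model on a frame of the class.

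\begin{theorem}[{\cite{BtC}, \cite[Theorem 9.4.4]{tC}}]\label{Thm:pure}
If $\Pi$ is a set of pure sentences, then $\KH+\Pi$ is strongly complete for the frames of $\Pi$.
\end{theorem}

\section{Preliminaries on patterns and colourings}\label{Sec:patterns}

\subsection{Bounded formulas and the standard translation}

We treat terms as individual variables. The standard translation $ST_\tau$ is defined as usual, with $ST_\tau(p)=P\tau$, $ST_\tau(@_{\tau'}\phi)=ST_{\tau'}(\phi)$ and $ST_\tau(\dn y.\phi)=ST_\tau(\phi)[\tau/y]$.

\emph{Bounded formulas} are built from atoms $R\tau\tau'$ and $\tau=\tau'$ by Boolean connectives and quantifiers $\exists v(R\tau v\land\cdot)$, where $\tau$ is not $v$. The translation of a pure formula is bounded. Conversely \cite{ABM}, a bounded formula $\beta$ is expressed at every state by the pure formula $\beta^\flat$, where $\flat$ commutes with the Boolean connectives and
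$$(R\tau\tau')^\flat=@_\tau\Diamond\tau',\qquad(\tau=\tau')^\flat=@_\tau\tau',\qquad(\exists v(R\tau v\land\beta))^\flat=@_\tau\Diamond\dn v.\beta^\flat .$$

A \emph{guard} for a block of variables $\vec v=v_1\ldots v_k$ is the conjunction of a bounded formula and, for each $j$, an atom $R\tau v_j$ or $\tau=v_j$ with $\tau\notin\{v_j,\ldots,v_k\}$. If $\gamma$ is a guard for $\vec v$ and $\beta$ is bounded, then $\exists\vec v(\gamma\land\beta)$ and $\forall\vec v(\gamma\to\beta)$ can be rewritten effectively as bounded formulas.

\subsection{Variants and patterns}

\begin{definition}[Variant]\label{Def:variant}
Let $\phi$ be a sentence. Let $\theta$ range over pure formulas, and $y$ over the state variables for which $\phi$ has no non-pure subformula $@_y\psi$.
\begin{itemize}
\item A \emph{box context} is a finite composition of contexts $\Box(\cdot)$, $\dn y.(\cdot)$ and $(\theta\to\cdot)$ that begins with $\Box$.
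\item A \emph{diamond context} is a finite composition of contexts $\Diamond(\cdot)$, $\dn y.(\cdot)$ and $(\theta\land\cdot)$ that begins with $\Diamond$.
\item An \emph{initial context} is a finite, possibly empty, composition of contexts $\dn y.(\cdot)$ and $(\theta\to\cdot)$.
\end{itemize}
A \emph{variant} of $\phi$ is a sentence obtained as follows. Replace each maximal pure subformula by a pure formula, each remaining $\Box$ by a box context, and each remaining $\Diamond$ by a diamond context, treating different occurrences independently. Then put the result in an initial context.
\end{definition}

A variant of a variant of $\phi$ is a variant of $\phi$. The next definition records what all the variants share.

\begin{definition}[Pattern]
If $\psi$ is pure, put $\pat_\tau(\psi)=\exists x\top$. On non-pure formulas, let $\pat_\tau$ commute with the Boolean connectives, and put $\pat_\tau(p)=P\tau$ and
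\begin{align*}
\pat_\tau(\Box\psi)&=\forall x\,\pat_x(\psi),&\pat_\tau(@_{\tau'}\psi)&=\pat_{\tau'}(\psi),\\
\pat_\tau(\Diamond\psi)&=\exists x\,\pat_x(\psi),&\pat_\tau(\dn y.\psi)&=\pat_\tau(\psi)[\tau/y].
\end{align*}
Each time, $x$ is a new variable. The \emph{pattern} $\Phi$ of $\phi$ is the negation normal form of $\neg\pat_{x_0}(\phi)$, with $x_0$ new. Its \emph{parameters} are $x_0$ and the nominals $\nomi$ for which $\phi$ has a non-pure subformula $@_\nomi\psi$.

A \emph{realization} of $\Phi$ is a formula $\beta\land\Phi'$ whose free variables are among $x_0$ and the nominals. Here $\beta$ is bounded, and $\Phi'$ results from $\Phi$ by replacing each $\exists x(\cdot)$ by $\exists\vec v_x(\gamma_x\land\cdot)$ and each $\forall x(\cdot)$ by $\forall\vec v_x(\gamma_x\to\cdot)$. The block $\vec v_x$ consists of zero or more new variables followed by $x$. Its guard $\gamma_x$ may mention all the variables in scope.
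\end{definition}

For instance, $\Box\Diamond p\to\Diamond\Box p$ has the pattern $\forall x\exists y\,Py\land\forall z\exists w\,\neg Pw$.

\begin{lemma}\label{Lem:real}
For every variant $\psi$ of $\phi$ one can compute a realization of $\Phi$ that is equivalent to $\neg ST_{x_0}(\psi)$.
\end{lemma}

\begin{proof}
A box context translates into a string of quantifiers $\forall v_j(Rv_{j-1}v_j\to\cdot)$ and bounded antecedents, where $v_0$ is the current term. These combine into one guarded universal block, whose last variable we call $x$. Diamond contexts are dual. A pure formula $\theta$ evaluated at $\tau$ translates into an equivalent of $\exists x((\tau=x\land ST_\tau(\theta))\land\top)$. The new binders bind variables only inside pure formulas, so the arguments of the predicates $P$ are those in $\pat_{x_0}(\phi)$. Now negate and pass to negation normal form. The antecedents of the initial context give $\beta$.
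\end{proof}

\subsection{Forests and modes}

Fix $\phi$ and its pattern $\Phi$. A \emph{colour} is a set of propositional variables of $\phi$, and $D$ is the set of colours. We identify valuations of these variables on $\F$ with maps $\kappa:W\to D$.

A variable of $\Phi$ is \emph{outer} if it is a parameter or is bound by an existential quantifier that is in the scope of no universal quantifier. The other variables are \emph{inner}. A \emph{selection} is a set $X$ of outer variables that contains the parameters and, along with any bound variable, all the variables quantified above it. To form $\Phi_X$, replace by $\bot$ the maximal subformulas $\exists x\Theta$ with $x$ outer and not in $X$, and erase the quantifiers on members of $X$. Then $\Phi_X$ is built by $\land$ and $\lor$ from $\top$, $\bot$, literals with argument in $X$, and formulas that begin with $\forall$. We call these last formulas the \emph{constraints} of $X$.

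\begin{definition}[Forest]
An \emph{$X$-forest} is a rooted forest $T$, possibly empty or infinite, in which each node has an inner variable of $\Phi_X$ as its \emph{sort}. If $x$ is the leading variable of a constraint, the nodes of sort $x$ are roots. Otherwise each of them has a parent, whose sort is the variable $y$ of the next quantifier above $x$.

Given $e:X\to D$ and a \emph{colouring} $c:T\to D$, a constraint is evaluated as follows. Its leading quantifier ranges over the roots of its sort. Any other quantifier, on $x$ say, ranges over the children of sort $x$ of the node assigned to $y$. A literal $Px$ is true if $p$ belongs to the colour of the node assigned to $x$ or, for $x\in X$, if $p\in e(x)$.
\end{definition}

\begin{definition}[Mode]
A \emph{mode over $X$} is a triple $m=(X,e,U)$, where $e:X\to D$ and $U$ is a set of constraints of $X$, with the following property: $\Phi_X$ is true when the literals outside the constraints are evaluated by $e$ and exactly the constraints in $U$ are declared true. A colouring $c$ of an $X$-forest \emph{satisfies $m$} if all members of $U$ are true under $e$ and $c$.
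\end{definition}

Since constraints begin with $\forall$, a colouring of a disjoint union of $X$-forests satisfies $m$ iff its restriction to each of them does.

Now fix a realization $\Psi=\beta\land\Phi'$ and a frame $\F$. An \emph{$X$-anchor} $\alpha$ assigns states to the free variables of $\Psi$ (among which we count all parameters) and to the blocks of the bound members of $X$, in such a way that $\beta$ and the guards of these blocks hold. It determines an $X$-forest $T^\alpha$ and a labelling $\ell:T^\alpha\to W$. A node of sort $x$ is an extension of $\alpha$ to the blocks of $x$ and of the inner variables above $x$ that satisfies their guards. Its parent is obtained by restriction, and its label is the value it gives to $x$. We say that $\kappa:W\to D$ \emph{solves} $(\alpha,m)$ if $\kappa(\alpha(x))=e(x)$ for all $x\in X$ and $\kappa\circ\ell$ satisfies $m$.

\begin{lemma}\label{Lem:unfold}
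$\Psi$ is true in $(\F,\kappa)$ under an assignment to its free variables iff, for some selection $X$, there are an $X$-anchor $\alpha$ extending the assignment and a mode $m$ over $X$ such that $\kappa$ solves $(\alpha,m)$.
\end{lemma}

\begin{proof}
By the definition of $T^\alpha$, a constraint is true under $\kappa\circ\alpha$ and $\kappa\circ\ell$ iff its counterpart in $\Psi$ is true under $\alpha$. The implication from right to left follows, since $\Phi$ is in negation normal form.

Conversely, let $\Psi$ be true. Go through the outer quantifiers from the top. When an existential subformula is true under the choices made above it, choose witnesses for its block; when it is false, do not enter it. This gives $X$ and $\alpha$, and the subformulas replaced by $\bot$ are false in $\Psi$. Let $e$ be $\kappa\circ\alpha$ on $X$, and let $U$ be the set of true constraints.
\end{proof}

\section{Linked sentences}\label{Sec:linked}

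\begin{definition}[Linked sentence]\label{Def:linked}(cf.\ the links of \cite[Section 2]{LLT})
Let $m=(X,e,U)$ and $m'=(X,e',U')$ be modes. A pair of maps $f,g:D^2\to D$ is a \emph{link from $m$ to $m'$} if the following hold.
\begin{itemize}
\item[(L1)] $f(e(x),e(x))=g(e(x),e(x))=e'(x)$ for all $x\in X$.
\item[(L2)] Let $a,b,c$ be colourings of an $X$-forest with
$$c(\nu)\in\{f(a(\nu),b(\nu)),\ g(a(\nu),b(\nu))\}\quad\text{for every node }\nu .$$
If $a$ and $b$ satisfy $m$, then $c$ satisfies $m'$.
\end{itemize}
A \emph{chain} of length $k\geq1$ from $m$ to $m'$ is a sequence $f_0,\ldots,f_k$ such that each $(f_j,f_{j+1})$ is a link from $m$ to $m'$, the map $f_0$ does not depend on its second argument, and $f_k$ does not depend on its first. The sentence $\phi$ is \emph{linked} if every mode has a chain to some mode over the same selection.
\end{definition}

A chain leads from one solution to another in finitely many steps. Condition (L2) says that the nodes need not take a step at the same time.

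\begin{lemma}\label{Lem:prune}
If (L2) fails, it fails on a forest with at most three roots of each sort, in which every node has at most three children of each sort.
\end{lemma}

\begin{proof}
Take a counterexample $T,a,b,c$, where $a$ and $b$ are evaluated with $e$, and $c$ with $e'$. Prune $T$ from the top. Consider the roots of sort $x$, or the children of sort $x$ of a node already kept. For each of the three colourings keep one of these nodes that decides the quantifier on $x$, if there is one: a true instance for $\exists x$, a false instance for $\forall x$. By induction on subformulas, all truth values along the remaining branches are unchanged for all three colourings.
\end{proof}

\begin{proposition}\label{Prop:decide}
It is decidable in exponential space whether a sentence is linked. A chain between two given modes can be computed if there is one.
\end{proposition}

\begin{proof}
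Modes, maps $D^2\to D$ and the coloured forests of Lemma \ref{Lem:prune} have descriptions of size at most exponential in the length of $\phi$. Hence links can be recognized in exponential space by exhaustive search. A chain can be guessed one map at a time, and Savitch's theorem applies.
\end{proof}

\begin{example}\label{Ex:rho}
Let $0,1,2$ be the colours described by $\mathsf c_0=p\land q$, $\mathsf c_1=p\land\neg q$ and $\mathsf c_2=\neg p\land q$, and take indices modulo $3$. Put
$$\rho=\neg\bigwedge_{k<3}@_{\nomi_k}\Box\dn x.\Box\bigl((@_x\mathsf c_k\land(\mathsf c_k\lor\mathsf c_{k+1}))\lor(@_x\mathsf c_{k+1}\land\mathsf c_k)\bigr).$$
There are three constraints. The $k$th says that the colours of each parent and child of its sorts form a pair in
$$S_k=\{(k,k),(k,k+1),(k+1,k)\}.$$
Let $*$ be an idempotent commutative operation on $D$ with $k*(k+1)=k$ for all $k<3$. Take $(a_1,a_2),(b_1,b_2)\in S_k$ and $c_j\in\{a_j,a_j*b_j\}$. Both $c_j$ lie in $\{k,k+1\}$, and $c_j=k$ whenever $a_j=k$. Hence $(c_1,c_2)\in S_k$. So the first projection and $*$ form a link from every mode to itself. By symmetry, so do $*$ and the second projection. Thus $\rho$ is linked.
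\end{example}

\section{The algorithm $\LINK$}\label{Sec:alg}

The algorithm keeps a list of possible colours for each state. It shortens the lists for a fixed number of rounds, and then chooses each colour from the history of the corresponding list.

Fix a mode $m=(X,e,U)$. A \emph{list assignment} $L$ gives each node of an $X$-forest a nonempty subset of $D$. It \emph{supports $d$ at $\nu$} if some colouring $c$ satisfying $m$ has $c(\nu)=d$ and $c(\mu)\in L(\mu)$ for all $\mu\neq\nu$.

\begin{lemma}\label{Lem:support}
One can compute a first-order formula $\mathrm{Sup}_d(\nu)$ which says, in every $X$-forest with a list assignment $L$, that $L$ supports $d$ at $\nu$. Its atoms are equalities of nodes and statements $d'\in L(\mu)$. Each quantifier ranges over the roots of a given sort, or over the children of a given sort of a given node.
\end{lemma}

\begin{proof}
Let $\Theta$ be a subformula of a constraint, and let $\eta$ extend $e$ by colours for the inner variables quantified above $\Theta$. Define $\Theta^\eta$ as follows. A literal becomes its truth value under $\eta$. The connectives $\top,\bot,\land,\lor$ are kept. For $Q\in\{\forall,\exists\}$, put
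$$(Qx\,\Theta)^\eta=Q\mu\bigvee_{d'\in D}\bigl(d'\in L(\mu)\land\Theta^{\eta[x\mapsto d']}\bigr),$$
where $\mu$ has the same range as $x$.

By induction, $\Theta^\eta$ is true along a branch iff the nodes that the quantifiers of $\Theta$ visit below this branch can be coloured from their lists so that $\Theta$ is true. Indeed, the two sides of a binary connective visit disjoint sets of nodes, and so do different instances of a quantifier. Their colourings can therefore be combined. Nodes that do not matter can be coloured because all lists are nonempty.

Now take $\bigwedge_{u\in U}u^e$. Replace each $d'\in L(\mu)$ by $\mu=\nu\lor d'\in L(\mu)$ if $d'=d$, and by $\mu\neq\nu\land d'\in L(\mu)$ otherwise.
\end{proof}

Let $\mathcal L_r$ be the finite set of sequences $(L_0,\ldots,L_r)$ of nonempty subsets of $D$. The input of $\LINK$ is a sentence $\phi$ and a variant $\psi$ of it; by default, $\psi=\phi$. There are three stages.

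\begin{enumerate}
\item \textbf{Preprocessing.} Compute the pattern $\Phi$ of $\phi$ and the realization $\Psi$ that Lemma \ref{Lem:real} gives for $\psi$. If $\phi$ is not linked, report failure. Otherwise find all modes that have a chain to themselves. For each of them fix such a chain, of length $k$ say, and put $r=k+2$.

\item \textbf{The list stage.} For each of these modes $m=(X,e,U)$, each $d\in D$ and each $i<r$, put
\begin{align*}
\Lambda_{0,d}(z)&=\bigwedge\{z\neq x: x\in X,\ e(x)\neq d\},\\
\Lambda_{i+1,d}(z)&=\Lambda_{i,d}(z)\land\forall\nu\bigl(\ell(\nu)=z\to\mathrm{Sup}^i_d(\nu)\bigr).
\end{align*}
Here $\mathrm{Sup}^i_d$ is $\mathrm{Sup}_d$ with $\Lambda_{i,d'}(\ell(\mu))$ in place of $d'\in L(\mu)$. Read the nodes as those of $T^\alpha$, that is, as tuples of states. Then $\forall\nu$ is a conjunction, over the sorts, of strings of guarded blocks. The quantifiers of $\mathrm{Sup}_d$ are guarded blocks as well. A label is a coordinate of a tuple, and equality of nodes is quantifier-free. So $\Lambda_{i,d}$ becomes a bounded formula in $z$ and the variables of an $X$-anchor.

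\item \textbf{Output.} For each of these modes and each map $h:\mathcal L_r\to D$, define a substitution by
$$\sigma_{m,h}(p)=\dn z.\Bigl(\bigvee_{\vec L\in\mathcal L_r,\ p\in h(\vec L)}\ \bigwedge_{i\leq r}\Bigl(\bigwedge_{d\in L_i}\Lambda_{i,d}(z)\land\bigwedge_{d\notin L_i}\neg\Lambda_{i,d}(z)\Bigr)\Bigr)^\flat .$$
In this formula replace $x_0$ and the block variables of the anchor by new nominals, so that it becomes a pure sentence. Output the finite set $\mathsf{Pure}(\psi)$ of all the instances $\sigma_{m,h}(\psi)$. Also output the conjunction $\mathsf{FO}(\psi)$ of the universal closures of their standard translations.
\end{enumerate}

\begin{example}
We illustrate the lists for $\rho$, leaving aside the initial restriction at the parameters. Let $\nomi_k$ denote $w_k$, let $E_k=\{(v,v'):Rw_kv\text{ and }Rvv'\}$, and let $V_k$ be the set of ends of edges in $E_k$. After one round, the list of $w$ is the intersection of the sets $\{k,k+1\}$ with $w\in V_k$. Choose $k$ from the list $\{k,k+1\}$, and the only member from a singleton. This refutes $\rho$ unless a list is empty or both ends of an edge in some $E_k$ have the list $\{k+1\}$. In those cases no valuation refutes $\rho$. So $\rho$ is valid iff, for all $w_0,w_1,w_2$, either $V_0\cap V_1\cap V_2\neq\emptyset$ or $E_k\cap(V_{k+1}\times V_{k+1})\neq\emptyset$ for some $k$.
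\end{example}

\section{Soundness of $\LINK$}\label{Sec:sound}

\begin{theorem}[Soundness]\label{Thm:sound}
Let $\psi$ be a variant of a linked sentence $\phi$. Then for every frame $\F$,
$$\F\Vdash\psi\quad\text{iff}\quad\F\Vdash\mathsf{Pure}(\psi)\quad\text{iff}\quad\F\models\mathsf{FO}(\psi).$$
\end{theorem}

We show first that the modes kept in Stage 1 suffice, and then that one of the maps $h$ in Stage 3 produces a solution whenever there is one.

\begin{lemma}\label{Lem:self}
Let $\phi$ be linked. If $(\alpha,m)$ has a solution, then so does $(\alpha,m^*)$ for some mode $m^*$ that has a chain to itself.
\end{lemma}

\begin{proof}
Call $g:D\to D$ a \emph{morphism} from $(X,e,U)$ to $(X,e',U')$ if $g\circ e=e'$ and $g\circ c$ satisfies the second mode whenever $c$ satisfies the first. Morphisms compose, and they take solutions to solutions. A chain $f_0,\ldots,f_k$ from $m$ to $m'$ gives the morphism $d\mapsto f_0(d,d)$. If also $g$ is a morphism from $m'$ to $m''$, then $g\circ f_0,\ldots,g\circ f_k$ is a chain from $m$ to $m''$.

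Choose modes $m=m_0,m_1,\ldots$ with a chain from each to the next. There are finitely many modes, so $m_i=m_j$ for some $i<j$. We have morphisms from $m$ to $m_i$ and from $m_{i+1}$ to $m_i$. The second turns the chain from $m_i$ to $m_{i+1}$ into a chain from $m_i$ to itself. Take $m^*=m_i$.
\end{proof}

We need two known facts. The first is folklore.

\begin{lemma}\label{Lem:fmp}
A first-order sentence that is true in a forest of finite height with finitely many unary predicates is true in a finite such forest.
\end{lemma}

\begin{proof}
We show by induction on the height that, for each $q$, the forest agrees with a finite one on all sentences of quantifier rank $q$. In each component, apply the induction hypothesis for $q+1$ to the forest below the root. This replaces the component by a finite tree with the same theory of rank $q$. There are finitely many such theories. Keep $q$ components with each theory, or all of them if there are fewer. Duplicator wins the $q$-round Ehrenfeucht--Fra\"iss\'e game by playing component by component.
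\end{proof}

A \emph{hyperedge} of a relational structure is a relation symbol together with a tuple in its interpretation. The \emph{incidence multigraph} joins each hyperedge to its entries, with one edge for each position. The distance between two elements is half their distance in this multigraph. We write $\mathbb A\to\mathbb B$ if there is a homomorphism from $\mathbb A$ to $\mathbb B$.

\begin{lemma}[{\cite[Theorem 5]{FV}; see \cite[Lemma 2.1]{LLT}}]\label{Lem:girth}
Let $\mathbb A$ and $\mathbb B$ be finite structures of a finite relational signature, with $\mathbb A\not\to\mathbb B$. For every $n$ there is a finite $\mathbb C$ with $\mathbb C\to\mathbb A$ and $\mathbb C\not\to\mathbb B$ whose incidence multigraph has no cycle of length at most $n$. Parallel edges count as a cycle.
\end{lemma}

Fix a mode $m=(X,e,U)$. A map $\lambda:T\to\mathcal L_r$ on an $X$-forest is a sequence of list assignments $\lambda_0,\ldots,\lambda_r$. Call it \emph{consistent} if $\lambda_i$ supports $d$ at $\nu$ whenever $i<r$ and $d\in\lambda_{i+1}(\nu)$. For $x\in X$, let $\vec L^x\in\mathcal L_r$ be the constant sequence with value $\{e(x)\}$.

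\begin{lemma}\label{Lem:decode}
Suppose that $m$ has a chain $f_0,\ldots,f_k$ to itself, and let $r=k+2$. Then there is $h:\mathcal L_r\to D$ such that
\begin{enumerate}
\item[(i)] $h(\vec L^x)=e(x)$ for all $x\in X$;
\item[(ii)] $h\circ\lambda$ satisfies $m$ for every consistent $\lambda$ on every $X$-forest.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose not. For each $h$ with property (i), choose an $X$-forest $T_h$ and a consistent $\lambda^h$ on it such that $h\circ\lambda^h$ does not satisfy $m$. By Lemma \ref{Lem:support}, these requirements form a first-order property of the forest labelled by sorts and by members of $\mathcal L_r$. By Lemma \ref{Lem:fmp} we may take $T_h$ finite. It is nonempty, since all constraints hold in the empty forest.

Take a relation symbol $S_h$ for each such $h$, with positions indexed by $T_h$, and a unary symbol $C_x$ for each $x\in X$. Define $\mathbb A$ on $\mathcal L_r$ and $\mathbb B$ on $D$ by
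\begin{align*}
S_h^{\mathbb A}&=\{\lambda^h\},&S_h^{\mathbb B}&=\{c:T_h\to D\mid c\text{ satisfies }m\},\\
C_x^{\mathbb A}&=\{\vec L^x\},&C_x^{\mathbb B}&=\{e(x)\}.
\end{align*}
A homomorphism $h:\mathbb A\to\mathbb B$ would have property (i), and $h\circ\lambda^h$ would satisfy $m$. So there is none. Lemma \ref{Lem:girth} gives a finite $\mathbb C\not\to\mathbb B$ with a homomorphism $\pi:\mathbb C\to\mathbb A$ and with no incidence cycle of length at most $4k+7$. By deleting hyperedges and isolated elements, we may assume that every element lies in a hyperedge and that $\mathbb C$ maps to $\mathbb B$ once any one hyperedge is removed.

\emph{Step 1: any two hyperedges have entries at distance less than $k$.} Suppose that $H_1$ and $H_2$ do not. Let $a:\mathbb C-H_2\to\mathbb B$ and $b:\mathbb C-H_1\to\mathbb B$ be homomorphisms. Let $j(z)$ be the minimum of $k$ and the distance from $z$ to the set of entries of $H_1$, and put
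$$c(z)=f_{j(z)}(a(z),b(z)).$$
A hyperedge other than $H_1$ and $H_2$ is preserved by both $a$ and $b$, and the values of $j$ on its entries differ by at most one. By (L1) and (L2), $c$ preserves it. On $H_1$ we have $c(z)=f_0(a(z),a(z))$, and $a$ preserves $H_1$, so $c$ does too. On $H_2$ we have $c(z)=f_k(b(z),b(z))$, and the same argument applies. Thus $\mathbb C\to\mathbb B$, a contradiction.

\emph{Step 2: the incidence multigraph is a tree.} Fix an element $z_0$. By Step 1, all elements are at distance at most $k+1$ from $z_0$. So every vertex of the incidence multigraph is joined to $z_0$ by a path of length at most $2k+3$. An edge outside a breadth-first spanning tree would close a cycle of length at most $4k+7$. Hence there is no such edge.

\emph{Step 3: colouring the tree.} Root the tree at $z_0$. We give each element $z$ at distance $j$ from $z_0$ a colour in the list $\pi(z)_{r-j}$. Begin with any member of $\pi(z_0)_r$. Suppose that $z$, at distance $j\leq k+1<r$, has received the colour $d$. Consider an $S_h$-hyperedge $(z_\mu)_{\mu\in T_h}$ that is a child of $z$, with $z=z_\nu$. We have $\pi(z_\mu)=\lambda^h(\mu)$ for all $\mu$. By consistency, some $c\in S_h^{\mathbb B}$ has $c(\nu)=d$ and $c(\mu)\in\pi(z_\mu)_{r-j-1}$ for $\mu\neq\nu$. The elements $z_\mu$ with $\mu\neq\nu$ are distinct children of the hyperedge, and we give them the colours $c(\mu)$.

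The resulting map preserves every $S_h$. It preserves $C_x$ because $\pi(z)=\vec L^x$ for $z\in C_x^{\mathbb C}$. So $\mathbb C\to\mathbb B$, which is the final contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:sound}]
The second equivalence holds because the members of $\mathsf{Pure}(\psi)$ are pure. If $\psi$ is valid on $\F$, so are its substitution instances.

Suppose that $\psi$ is false at a state $w_0$ of a model on $\F$. By Lemmas \ref{Lem:real}, \ref{Lem:unfold} and \ref{Lem:self}, there are a mode $m=(X,e,U)$ kept in Stage 1, an $X$-anchor $\alpha$ and a solution $\kappa$ of $(\alpha,m)$, where $\alpha(x_0)=w_0$ and $\alpha$ agrees with the model on nominals. Put
$$L_i(w)=\{d\in D:\F\models\Lambda_{i,d}(w)\text{ under }\alpha\}.$$

We claim that $\kappa(w)\in L_i(w)$ for all $w$ and $i\leq r$. For $i=0$ this holds because $\kappa(\alpha(x))=e(x)$ for $x\in X$. If it holds for $i$, then $L_i\circ\ell$ is a list assignment on $T^\alpha$, so Lemma \ref{Lem:support} applies to it. The colouring $\kappa\circ\ell$ shows that it supports $\kappa(w)$ at every node with label $w$. This proves the claim for $i+1$.

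Hence $\vec L(w)=(L_0(w),\ldots,L_r(w))$ belongs to $\mathcal L_r$, and $\vec L\circ\ell$ is consistent by the definition of $\Lambda_{i+1,d}$. For $x\in X$ the lists at $\alpha(x)$ are nonempty subsets of $\{e(x)\}$, so $\vec L(\alpha(x))=\vec L^x$. With $h$ from Lemma \ref{Lem:decode}, the map $\kappa'=h\circ\vec L$ therefore solves $(\alpha,m)$. By Lemma \ref{Lem:unfold}, $\psi$ is false at $w_0$ under $\kappa'$.

Interpret the new nominals according to $\alpha$. Then $\sigma_{m,h}(p)$ is true at $w$ iff $p\in\kappa'(w)$. So $\sigma_{m,h}(\psi)$ is false at $w_0$.
\end{proof}

\begin{corollary}\label{Cor:complete}
If $\Sigma$ is a set of variants of linked sentences, then $\KH+\Sigma$ is sound and strongly complete for the frames of $\Sigma$.
\end{corollary}

\begin{proof}
Let $\Pi$ be the union of the sets $\mathsf{Pure}(\psi)$ for $\psi\in\Sigma$. It has the same frames as $\Sigma$, and its members follow from $\Sigma$ by substitution. So a set that is consistent in $\KH+\Sigma$ is consistent in $\KH+\Pi$, and Theorem \ref{Thm:pure} applies.
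\end{proof}

\section{Success of $\LINK$}\label{Sec:success}

We recall the earlier classes in terms of patterns. An \emph{order-type} $\epsilon$ declares one of $P$ and $\neg P$ \emph{critical}, for each propositional variable $p$. A sentence is \emph{inductive} if there are an order-type and a strict partial order $<$ on the propositional variables such that the branch of $\Phi$ leading to any critical literal, in $p$ say, satisfies the following below its first universal quantifier (if it has one):
\begin{itemize}
\item it passes through no existential quantifier;
\item at each disjunction, the other disjunct contains only non-critical literals in variables $q<p$.
\end{itemize}
This is the usual condition on signed generation trees (see \cite[Definitions 4.4 and 4.5]{Z22b}), with $@$ and $\dn$ allowed anywhere on a branch. In negation normal form, the outer nodes of \cite{Z21} contribute only $\land,\lor,\exists$, and the inner nodes only $\land,\forall$. So every Sahlqvist sentence is inductive.

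\begin{theorem}\label{Thm:success}
Every inductive sentence of $\HL$ is linked. In particular, $\LINK$ succeeds on all Sahlqvist sentences and all pure sentences. Every extended inductive formula of \cite{Z22b} can be rewritten effectively as a logically equivalent linked sentence.
\end{theorem}

We prove this through a more liberal syntactic condition. Call a literal \emph{inner} if its argument is inner. Two distinct occurrences of inner literals \emph{interact} if their least common ancestor in $\Phi$ is a disjunction in the scope of a universal quantifier, or lies in the scope of an inner existential quantifier.

\begin{definition}[Stratified sentence]
A sentence is \emph{stratified} if there are $\epsilon$ and $<$ such that, for each occurrence of a critical inner literal, in $p$ and with argument $x$:
\begin{enumerate}
\item[(a)] the quantifier on $x$ is universal and is in the scope of no inner existential quantifier;
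\item[(b)] each literal that interacts with this occurrence is non-critical and is in a variable $q<p$.
\end{enumerate}
\end{definition}

Inductive sentences are stratified. The sentence $\Box\dn x.\Diamond @_xp\to\Diamond\Box p$, whose pattern is $\forall x\exists y\,Px\land\forall z\exists w\,\neg Pw$, is stratified and not inductive.

\begin{lemma}\label{Lem:strat}
Every stratified sentence is linked. Moreover, there is a semilattice operation on $D$ such that the colourings of an $X$-forest that satisfy a given mode are always closed under its pointwise application.
\end{lemma}

\begin{proof}
Exchanging $p$ and $\neg p$ only permutes the colours, so assume that the positive literals are the critical ones. List the variables as $p_1,\ldots,p_n$ in an order that extends $<$. If $n=0$, there is only one colour and the claim is trivial. Otherwise, for $0\leq j\leq n$ put
$$f_j(d,d')=d\cap(d'\cup\{p_{j+1},\ldots,p_n\}).$$
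Thus $f_0$ is the first projection and $f_n$ is intersection. We show that each $(f_{j-1},f_j)$ is a link from any mode $m=(X,e,U)$ to itself. This gives closure under intersection. It also gives a chain, since the same maps with their arguments exchanged lead from intersection to the second projection.

The maps are idempotent, so (L1) holds. Let $a,b,c$ be as in (L2), with $a$ and $b$ satisfying $m$. At every node, $a\cap b\subseteq c\subseteq a$. Also $c$ agrees with $a\cap b$ on $p_i$ for $i<j$, and with $a$ on $p_i$ for $i>j$.

Suppose that $u\in U$ is false under $c$. Descend through $u$, passing to one false conjunct or instance at $\land$ and $\forall$, and to all disjuncts or instances at $\lor$ and $\exists$. Let $Z$ be the set of inner literals reached, with nodes substituted for their arguments. All members of $Z$ are false under $c$. Any colouring that makes them all false makes $u$ false, since the other literals are evaluated by $e$. So each of $a$ and $b$ makes some member of $Z$ true.

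A subformula of $u$ that is in the scope of no existential quantifier of $u$ is reached at most once. It follows that any two distinct occurrences contributing to $Z$ interact. It also follows, by (a), that a critical occurrence contributes at most one member. By (b), there are then two cases.

If all members of $Z$ are negative, they are false under $a$, because $c\subseteq a$. This is impossible. Otherwise $Z$ consists of one literal $P_i\nu$ and some literals $\neg P_l\mu$ with $l<i$. The negative ones are again false under $a$, so $p_i\in a(\nu)\setminus c(\nu)$. This forces $i\leq j$ and $p_i\notin b(\nu)$. For each $\neg P_l\mu\in Z$ we now have $l<j$ and $p_l\in c(\mu)$, so $p_l\in b(\mu)$. Thus all of $Z$ is false under $b$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:success}]
The first two assertions follow from Lemma \ref{Lem:strat}.

An extended inductive formula has no binders. Each of its critical branches has inductive shape below its last $@$, or throughout if it has no $@$ \cite[Definitions 4.4 and 4.5]{Z22b}. Put the negation of the formula in negation normal form. As in \cite{Z22b}, extract the subformulas $@_\nomi\xi$, innermost first, by the equivalence
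$$\chi(@_\nomi\xi)\leftrightarrow\chi(\bot)\lor(\chi(\top)\land @_\nomi\xi)$$
for positive occurrences. The result is a positive Boolean combination of formulas $\xi'$ and $@_\nomi\xi'$ with no $@$ in $\xi'$. The critical branches of each $\xi'$ are among the branch segments just described, and their side formulas have only lost literals. So the negation of the result is inductive.
\end{proof}

A permutation of the colours induces an \emph{invertible Boolean change of variables}. The next proposition shows that no such change brings Example \ref{Ex:rho} into inductive shape. It concerns logical equivalence. Frame equivalence would not separate the classes, since by Theorem \ref{Thm:sound} every linked sentence is frame-equivalent to a pure one.

\begin{proposition}\label{Prop:strict}
The linked sentence $\rho$ is not logically equivalent to a stratified sentence in $p,q$, even after an invertible Boolean change of variables.
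\end{proposition}

\begin{proof}
Consider the frame with distinct states $w_k,v_{k,j},v'_{k,j}$ for $k<3$ and $j<N$, and with edges $w_k\to v_{k,j}\to v'_{k,j}$. Let $\nomi_k$ denote $w_k$, and fix the current state and the other nominals. Exactly $4^3\cdot27^N$ valuations of $p,q$ refute $\rho$.

Suppose that the proposition fails. The number of anchors and modes of the stratified sentence is bounded by a polynomial in $N$. By Lemmas \ref{Lem:unfold} and \ref{Lem:strat}, the refuting valuations then form a union of polynomially many sets, each closed under a fixed semilattice operation $\cdot$ on $D$.

If $S_k$ is closed under $\cdot$, then $(k\cdot(k+1),(k+1)\cdot k)\in S_k$, and so $k\cdot(k+1)=k$. If this held for all $k$, we would have $(0\cdot1)\cdot2=2$ and $0\cdot(1\cdot2)=0$. Hence $S_0\times S_1\times S_2$ is not closed, and its closed subsets have at most $26$ elements. Apply this to the six states with index $j$, for each $j<N$. It follows that a closed set of refuting valuations has at most $4^3\cdot26^N$ members. For large $N$, polynomially many such sets do not suffice.
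\end{proof}

\section{Optimality of $\LINK$}\label{Sec:optimal}

\begin{theorem}\label{Thm:optimal}
If $\phi$ is not linked, it has a variant $\phi^\dagger$ such that
\begin{enumerate}
\item $\phi^\dagger$ has no first-order correspondent over finite frames;
\item the set of pure sentences valid on all frames of $\phi^\dagger$ is not recursively enumerable. In particular, $\KH+\phi^\dagger$ is Kripke-incomplete.
\end{enumerate}
\end{theorem}

Throughout this section, $m=(X,e,U)$ is a mode with no chain to any mode. We use it to make validity express connectivity, adapting the reduction of \cite{LT}. First we collect the tests for (L2) in one finite forest.

\begin{lemma}\label{Lem:test}
There are a finite $X$-forest $T$, colourings $a,b$ of $T$ that satisfy $m$, and a map $\delta:T\to\{0,1\}$ with the following property. Let $m'$ be a mode over $X$, and let $g_0,g_1:D^2\to D$. If the colouring $\nu\mapsto g_{\delta(\nu)}(a(\nu),b(\nu))$ satisfies $m'$, then $(g_0,g_1)$ satisfies (L2) for $m$ and $m'$.
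\end{lemma}

\begin{proof}
There are finitely many triples $(m',g_0,g_1)$ for which (L2) fails. For each, take a finite counterexample from Lemma \ref{Lem:prune}, and let $\delta$ record which map is used at each node. Take the disjoint union of these counterexamples.
\end{proof}

\subsection{From connectivity to colourings}

A \emph{diagram} $\mathbb G$ consists of a set $G$, a map $v\mapsto v^+$ on $G$, distinct elements $s,t\in G$, and binary relations $\prec$ and $E$ on $G$. The two relations are needed only for part 2 of the theorem. We say that $\mathbb G$ is \emph{joined} if $s$ and $t$ are connected in the undirected graph with edges $\{v,v^+\}$.

For $x\in X$ put $\hat x=(s,e(x),e(x))$. For $(v,d,d')\in G\times D^2$, define $[v,d,d']\in G\times D^2$ in two steps. First, replace $d'$ by $d$ if $v=s$, and replace $d$ by $d'$ if $v=t$. Second, if both colours now equal $e(x)$ for some $x\in X$, replace $v$ by $s$. Then:
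\begin{equation}\label{Eq:ends}
\begin{gathered}
[s,d,d']\text{ does not depend on }d',\qquad[t,d,d']\text{ does not depend on }d,\\
[v,e(x),e(x)]=\hat x\quad\text{for all }v\in G\text{ and }x\in X.
\end{gathered}
\end{equation}
Regard $G\times T$ as a disjoint union of copies of $T$, and label it by
$$\ell(v,\nu)=\begin{cases}[v,a(\nu),b(\nu)]&\text{if }\delta(\nu)=0,\\ [v^+,a(\nu),b(\nu)]&\text{if }\delta(\nu)=1.\end{cases}$$
Call $\kappa:G\times D^2\to D$ \emph{good} if $\Phi_X$ is true when each $x\in X$ has the colour $\kappa(\hat x)$ and the constraints are evaluated in $G\times T$ under $\kappa\circ\ell$.

\begin{lemma}\label{Lem:good}
A good map exists iff $\mathbb G$ is not joined.
\end{lemma}

\begin{proof}
Suppose that the component $I$ of $s$ does not contain $t$. Put $\kappa(v,d,d')=d$ for $v\in I$, and $\kappa(v,d,d')=d'$ otherwise. Neither step in the definition of $[v,d,d']$ changes the value of $\kappa$. Since $v\in I$ iff $v^+\in I$, each copy of $T$ is coloured by $a$ or by $b$. So $\kappa\circ\ell$ satisfies $m$. As $\kappa(\hat x)=e(x)$, the map $\kappa$ is good.

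Conversely, let $\kappa$ be good. Put $e'(x)=\kappa(\hat x)$, and let $U'$ be the set of true constraints. Then $m'=(X,e',U')$ is a mode. Put $f_v(d,d')=\kappa([v,d,d'])$. The colouring of the copy $\{v\}\times T$ satisfies $m'$, so $(f_v,f_{v^+})$ satisfies (L2) by Lemma \ref{Lem:test}. It satisfies (L1) by (\ref{Eq:ends}). Also by (\ref{Eq:ends}), $f_s$ does not depend on its second argument, and $f_t$ does not depend on its first. Being a link is symmetric in the two maps. So a path from $s$ to $t$ would give a chain from $m$ to $m'$, and there is no such chain.
\end{proof}

\subsection{From colourings to frames}

Let $J$ be the disjoint union of $D^2$ and $T$. View a diagram as a structure with domain $G\times J$, identifying $G$ with one fixed layer $G\times\{j_0\}$. Its relations are the layers, the projection onto $G$, the graph of $v\mapsto v^+$, and $\{s\}$, $\{t\}$, $\prec$, $E$. Coding sets as subsets of the diagonal, we obtain a finite signature of binary symbols $B_1,\ldots,B_n$. A single first-order sentence $\chi$ axiomatizes diagrams up to isomorphism. It says that the layers partition the domain, that the projection fixes $G$ and maps each layer bijectively onto $G$, and that the other relations are of the stated kinds. Since $J$ is finite, the points $\hat x$, the labelling $\ell$, and the sorts and parent relation of $G\times T$ have first-order definitions that do not depend on the diagram.

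For a state $w$ of any frame $\F$, define a structure $\mathbb A(\F,w)$ as follows. Its domain $C$ is the set of reflexive successors of $w$. The relation $B_j$ holds from $y$ to $y'$ if there is an $R$-path from $y$ to $y'$ with exactly $j$ intermediate states, all irreflexive. First-order statements about $\mathbb A(\F,x_0)$ translate effectively into bounded formulas with the additional variable $x_0$. We identify them with these translations.

In the other direction, a diagram $\mathbb G$ gives a frame $\F(\mathbb G)$. Let $R$ hold between any two points of $G\times J$, equal or not. For each $j$ and each pair in $B_j$, add a path between its points through $j$ new irreflexive states. Then $\mathbb A(\F(\mathbb G),w)=\mathbb G$ for every reflexive $w$.

Let $\beta_0$ be a bounded formula saying that $C\times C\subseteq R$, that $\mathbb A(\F,x_0)\models\chi$, and that $x=\hat x$ for each parameter $x$. For each bound variable $x$ of $\Phi$, take a new variable $n_x$ and a bounded formula $\gamma_x$ that says $n_x,x\in C$ and the following.
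\begin{itemize}
\item If $x\in X$: $n_x=x=\hat x$.
\item If $x$ is an inner variable of $\Phi_X$: $n_x$ is a node of sort $x$ in $G\times T$, and $x=\ell(n_x)$. If nodes of sort $x$ have parents, of sort $y$ say, then also $n_y$ is the parent of $n_x$.
\item In all other cases: $\bot$.
\end{itemize}

Each bound variable $x$ of $\Phi$ comes from a box, a diamond or a maximal pure subformula of $\phi$. Replace these, respectively, by
$$\Box\dn n_x.\Box\dn x.(\gamma_x^\flat\to\cdot),\qquad\Diamond\dn n_x.\Diamond\dn x.(\gamma_x^\flat\land\cdot),\qquad(\exists n_x,x\in C\ \gamma_x)^\flat .$$
Call the result $\phi^*$, and put
$$\phi^\dagger=\dn x_0.(\beta_0^\flat\to\phi^*).$$
This sentence is a variant of $\phi$.

\begin{lemma}\label{Lem:dagger}
For every frame $\F$, we have $\F\Vdash\phi^\dagger$ iff the diagram $\mathbb A(\F,w)$ is joined whenever $\beta_0$ holds for $x_0=w$ and some values of the nominals. In particular, $\F(\mathbb G)\Vdash\phi^\dagger$ iff $\mathbb G$ is joined.
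\end{lemma}

\begin{proof}
Fix $w$ and values of the nominals that satisfy $\beta_0$. The parameters lie in $C$, and the formulas $\gamma_x$ confine the bound variables of $\Phi$ to $C$. So each of the new contexts is evaluated at a state in $C$. Since $C\times C\subseteq R$, its two modalities reach every pair $(n_x,x)\in C^2$. Hence $\neg\phi^*$ is evaluated as $\Phi$ with each quantifier on $x$ ranging over the pairs $(n_x,x)$ that satisfy $\gamma_x$.

An outer quantifier then has the single value $\hat x$ if $x\in X$, and no value otherwise. The inner quantifiers of $\Phi_X$ run through the forest $G\times T$, and their literals are evaluated at the labels. So a valuation refutes $\phi^*$ at $w$ iff its restriction to $G\times D^2$ is good. Lemma \ref{Lem:good} gives the first assertion.

In $\F(\mathbb G)$, the formula $\beta_0$ is satisfied by giving each parameter $x$ the value $\hat x$. Moreover, $\beta_0$ implies that $x_0$ is reflexive, and hence that $\mathbb A(\F(\mathbb G),x_0)=\mathbb G$. This gives the second assertion.
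\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:optimal}]
For part 1, consider finite diagrams in which $\prec$ and $E$ are empty. The frame $\F(\mathbb G)$ is finite and uniformly first-order interpretable in $(G,{}^+,s,t)$: its states can be coded by pairs from $G$ together with an index from a fixed finite set. By Lemma \ref{Lem:dagger}, a correspondent over finite frames would give a first-order definition of being joined. Now compare a cycle of length $2N$, with $s$ and $t$ opposite, to two cycles of length $N$, with $s$ on one and $t$ on the other. Only the first is joined. But by Hanf locality \cite{Li}, the two agree on any given first-order sentence when $N$ is large.

For part 2, let $\omega$ say that $\prec$ is a linear order on $G$ with least element $s$ and greatest element $t$, that $t^+=t$, and that $v^+$ is the immediate successor of $v$ for $v\neq t$. Under $\omega$, the component of $s$ is the initial segment $\{s,s^+,s^{++},\ldots\}$. So a diagram that satisfies $\omega$ is joined iff it is finite. For a first-order sentence $\zeta$ about $(G,E)$, form the pure sentence
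$$\zeta^\dagger=\dn x_0.(\beta_0\land\omega\to\zeta)^\flat .$$
If $\zeta$ holds in all finite structures with at least two elements, then $\zeta^\dagger$ is valid on all frames of $\phi^\dagger$, by Lemma \ref{Lem:dagger}. If $\zeta$ fails in such a structure, expand it to a diagram $\mathbb G$ that satisfies $\omega$. Then $\F(\mathbb G)$ validates $\phi^\dagger$ but not $\zeta^\dagger$. By Trakhtenbrot's theorem \cite{Li}, the sentences $\zeta$ of the first kind do not form a recursively enumerable set. The theorems of $\KH+\phi^\dagger$ do, so this logic is incomplete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:main}]
Theorem \ref{Thm:sound} gives $1\Rightarrow2$ and the computability claims. The implications $2\Rightarrow3\Rightarrow4$ and $5\Rightarrow6$ are immediate, and $1\Rightarrow5$ is Corollary \ref{Cor:complete}. Theorem \ref{Thm:optimal} gives $4\Rightarrow1$ and $6\Rightarrow1$. Decidability is Proposition \ref{Prop:decide}.
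\end{proof}

\begin{corollary}\label{Cor:largest}
The linked sentences form the largest class of $\HL$-sentences that is closed under variants and whose members all have first-order correspondents. They also form the largest class that is closed under variants and whose members all axiomatize Kripke-complete logics.
\end{corollary}

\begin{proof}
A variant of a variant is a variant, so condition 3 of Theorem \ref{Thm:main} passes from a sentence to its variants. Hence the linked sentences are closed under variants. Both maximality claims follow from Theorem \ref{Thm:optimal}.
\end{proof}

\section{Conclusion}\label{Sec:concl}

We have extended the correspondence theorem of \cite{Z21} from Sahlqvist to linked sentences and proved strong completeness for the same class. Neither result extends to a larger class that is closed under variants.

Individual sentences outside the class can still have correspondents. The conjunction of $\Box p\to\Box\Box p$ and McKinsey's axiom has one, while McKinsey's axiom alone does not \cite{vB}. The conjunction is not linked, since a guard $\bot$ in the consequent makes the first conjunct trivial. To capture such cases, a criterion has to use information that variants discard, such as the fact that different modalities refer to the same relation. It remains open which kinds of such information can be admitted without losing decidability. We have also not determined the exact complexity of recognizing linked sentences.

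\end{document}
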